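\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{Taking Turns Beats the Square Root:\\ Cube-Root Regret for Cooperative Network Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $n$ mobile devices that repeatedly choose among $k$ wireless networks of adversarially varying quality, and that exchange messages over unreliable links. Appavoo, Gilbert and Tan posed this problem as a repeated congestion game and stated a per-device regret bound of order $\sqrt T$ for their Co-Bandit algorithm. Later work on cooperative adversarial bandits sharpened the coefficient of $\sqrt T$ and proved lower bounds of the same order. Those lower bounds, however, concern rewards that do not depend on the load.

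We show that congestion changes the exponent. We propose Co-Balance, in which devices correlate their selections and take turns on the networks. When bandwidth is shared equally, every device has expected regret $O\big(\frac kn(\frac{T\ln^2T}{n+k})^{1/3}\big)$ for large $T$, with bandit feedback and against an adaptive adversary. Message loss and delay enter only through an additive term that is polylogarithmic in $T$. The result extends to all gains that decrease strictly with the load. We prove a lower bound that matches it up to an absolute constant for the positive part of the regret, and up to $\ln^{2/3}T$ for the signed regret.
\end{abstract}

\section{Introduction}
A device within range of several wireless networks has to pick one without knowing which is fastest. Its bit rate depends on conditions that change unpredictably, and on how many other devices make the same choice. Appavoo, Gilbert and Tan \cite{cobandit} model this as a repeated congestion game in which devices pass observations to one another. Their main theorem bounds the expected weak regret of a device running their algorithm, Co-Bandit, by
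\begin{equation}\label{eq:old}
2e\sqrt{\frac{(d+1)\,T\ln k}{\max\{1/k,\,b_0\}}}+d .
\end{equation}
Here $b_0$ is the probability of hearing a given device in a time slot, and $d$ is the maximum delay. The bound moves from the rate of EXP3 \cite{auer} towards the full information rate $\sqrt{T\ln k}$ as communication improves. The best later bounds for cooperating adversarial bandits \cite{baron,yi,qiu} also grow as $\sqrt T$, which is unavoidable when an arm's reward is independent of the number of agents using it.

In a congestion game, messages have a second use: devices can agree on who goes where. Consider two devices and two networks of bandwidth $B$. If the devices split up according to a common coin, each receives $B$. A device that insisted on one network would share it half of the time and receive $3B/4$ on average. Correlation thus creates negative regret, which can pay for learning.

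This surplus disappears when all devices belong on one network. If a small fraction $s$ of the selections go elsewhere, the surplus is of order $s^2$ per slot, whereas learning at rate $\epsilon$ costs about $\epsilon s$. This suggests a regret of $\epsilon^{-1}\ln T+\epsilon^2T$, whose minimum is of order $T^{1/3}\ln^{2/3}T$. We prove that this is the true rate.

Our contributions are the following.
\begin{enumerate}
\item We propose Co-Balance, which gives all devices regret $O(T^{1/3}\ln^{2/3}T)$ simultaneously, even if network quality changes arbitrarily in every slot. Unlike in \eqref{eq:old}, neither $d$ nor $b_0$ affects the leading term (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound. It determines the dependence on the horizon, the numbers of devices and networks, and the strength of congestion (Theorem~\ref{thm:lower}).
\item We show that congestion need not be promised in advance. With the feedback used by Co-Bandit, Co-Balance can be combined with any other protocol. The combination keeps that protocol's guarantee on arbitrary gains, up to an additive $\widetilde O(T^{1/3})$ (Theorem~\ref{thm:safe}).
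\end{enumerate}

\section{Wireless network selection}
We recall the game of \cite{cobandit}, and make the assumptions on congestion and communication precise.

\subsection{Network selection game}
There are $n\ge2$ devices, $k\ge2$ networks available to all of them, and $T\ge2$ time slots. Devices are numbered and honest. Before slot $t$, an adversary chooses a function $U_i^t:\{1,\dots,n\}\to[0,1]$ for each network $i$. It may use all earlier selections and gains, but it does not see the devices' messages or coins.

Device $j$ then selects a network $i_j(t)$. Let $n_i(t)$ be the number of devices that select $i$. The gain of $j$ from $i$ is
\[
g_{i,j}(t)=\begin{cases}U_i^t(n_i(t))&\text{if } i=i_j(t),\\ U_i^t(n_i(t)+1)&\text{otherwise.}\end{cases}
\]
A device observes only the gain of the network it selected. Its weak regret is
\[
R_j=\max_i\sum_{t=1}^T r_{i,j}(t),\qquad r_{i,j}(t)=g_{i,j}(t)-g_{i_j(t),j}(t).
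\]
If loss is measured as the shortfall from the best gain in the slot, as in \cite{cobandit}, then $R_j$ is the device's cumulative loss minus that of the best network in hindsight. We write $R_j^+=\max\{R_j,0\}$.

\subsection{Congestion and communication}
For $\gamma\in(0,1]$, the gains are \emph{$\gamma$-congested} if
\begin{equation}\label{eq:cong}
U_i^t(m)\le\Big(1-\frac\gamma m\Big)U_i^t(m-1)\qquad\text{for all } i,\ t \text{ and } 2\le m\le n .
\end{equation}
Equal sharing, $U_i^t(m)=B_i^t/m$ with arbitrary $B_i^t\in[0,1]$, is the rule implemented in \cite{cobandit}. It satisfies \eqref{eq:cong} with $\gamma=1$, as does any network whose total throughput does not increase with its load. The rule $B_i^tm^{-\gamma}$ is $\gamma$-congested, and every fixed strictly decreasing sharing rule satisfies \eqref{eq:cong} for some $\gamma>0$. The condition does not relate different slots or different networks.

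In each slot, a message from one device reaches any given other device with probability at least $b_0>0$, and then arrives at most $d$ slots later. The links are independent across slots and independent of the devices' coins. They may be correlated within a slot. This covers the random broadcasting and listening of \cite{cobandit}.

\section{Co-Balance}
Device 1 acts as a leader. It collects observations, computes a distribution $q$ over the networks, and tells the others how to realize it. Table~\ref{tab} lists the parameters, and Algorithm~\ref{alg} gives the computation.

\begin{table}[!htb]
\centering
\caption{Parameters of Co-Balance}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
$c=10^{-7}$, \ $K=3000$ & Absolute constants (not optimized).\\
$L=\ln(nkT^2)$, \ $\Lambda=\frac knL+\ln(nk)$ & Logarithmic factors.\\
$H=d+\lceil L/b_0\rceil$ & Length of an epoch.\\
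$f(m)=\prod_{l=2}^m(1-\gamma/l)$, \ $\sigma=f(n)$ & Largest possible gain at load $m$, and at load $n$.\\
$\Gamma=\gamma(n+k)/k$, \ $\Gamma_0=\gamma/(n+k)$ & Strength of the surplus.\\
$\alpha(x)=\frac\gamma4\min\{nx,\frac1n,1-x\}$ & Relative surplus of a network with probability $x$.\\
$s_0=\min\{(\Lambda/(\sigma\Gamma^2T))^{1/3},\ \Gamma_0/\Gamma\}$ & Critical weight outside the top network.\\
$\xi(s)=c\min\{\Gamma(s+s_0),\Gamma_0\}$, \ $\epsilon=\xi(0)=c\Gamma s_0$ & Exploration rates.\\
$\lambda(s)=\xi(s)\,(s+s_0)/(k/n+s+s_0)$ & Confidence rate.\\
$\eta=\min\{n\epsilon,\ c\Gamma_0/H\}$ & Learning rate.\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Balanced assignment.}
Given $q$, split the circle $[0,1)$ into half-open arcs of lengths $q_1,\dots,q_k$. In slot $t$, a fresh uniform number $u_t$ is drawn, and device $j$ selects the network whose arc contains $u_t+j/n \bmod 1$. This is Madow's systematic sampling \cite{madow}. Each device still selects according to $q$, but every load is within one of its mean.

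\noindent\textbf{Weights.}
The leader keeps a score $Z_i$ for each network, which is an optimistic estimate of the regret against it. The weight vector $p$ is the maximizer, over probability vectors, in
\begin{equation}\label{eq:phi}
\Phi(Z)=\max_{p}\Big\{\sum_i p_iZ_i+\frac1\eta\sum_i\ln(kp_i)\Big\}.
\end{equation}
This is the log-barrier rule; see \cite{foster,wei}. The \emph{top network} $*$ is the one of largest weight, with ties broken by index. We put $s=1-p_*$, $z=s+s_0$ and $\xi=\xi(s)$. The distribution that is played differs slightly from $p$. Let
\[
\beta_i=\tfrac14(1-p_i)\alpha(p_i),\qquad w_i=\xi\,(p_i+z/k),
\]
and set
\begin{equation}\label{eq:q}
q_i=(1-\beta_i)p_i+Kw_i\quad(i\ne *),\qquad q_*=1-\sum_{i\ne *}q_i .
\end{equation}
With this choice, the surplus and the cost of learning both become multiples of the top network's gain. They can then be compared without knowing any gains.

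\noindent\textbf{Regret estimate.}
In a given slot, let $y_i=\frac1n\sum_{j:\,i_j=i}g_{i,j}$, $y_{-i}=\sum_{l\ne i}y_l$ and $\hat a_i=y_i/q_i$. Put $\lambda_*=\epsilon$, and $\lambda_i=\lambda(s)$ for $i\ne*$. The estimate is
\begin{equation}\label{eq:est}
\hat r_i=(1-q_i-\beta_i)\hat a_i-y_{-i}+o_i,\qquad
o_i=10\lambda_i\Big[\Big(1+\frac1{nq_i}\Big)(1-q_i)\hat a_i+y_{-i}\Big].
\end{equation}
The discount $\beta_i$ records the surplus. The term $o_i$ is an optimistic bias in the spirit of EXP3.P \cite{auer}.

\noindent\textbf{Margins.}
The estimation error of a rarely selected network can be much larger than the regret we aim for. Each score therefore includes an integer margin $A_i$. A large margin is added only while the network has small weight, when doing so is cheap.

\begin{algorithm}[!htb]
\DontPrintSemicolon
$Z_i\leftarrow0$ and $A_i\leftarrow0$ for all $i$; \ $p$, $*$ and $s$ are recomputed from \eqref{eq:phi} whenever $Z$ changes\;
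\ForEach{epoch served by this copy}{
 \While{$h:=\min_{i\ne*}A_i$ is less than $L/\lambda(s)$}{
  add $1$ to $A_i$ and to $Z_i$, simultaneously for all $i\ne*$ with $A_i=h$\;}
 compute $q$ from \eqref{eq:q}\;
 in every slot of the epoch, the devices use the balanced assignment for $q$\;
 $Z_i\leftarrow Z_i+\sum_{t\text{ in the epoch}}\hat r_i(t)$ for all $i$\;}
\caption{One copy of Co-Balance}\label{alg}
\end{algorithm}

\noindent\textbf{Cooperation and delayed feedback.}
Time is split into epochs $0,1,2,\dots$ of $H$ slots; the last may be shorter. In epoch $0$, all devices select network 1. The leader runs three copies of Algorithm~\ref{alg}, and copy $e\bmod3$ serves epoch $e\ge1$. Such interleaving goes back to \cite{weinberger}, and is combined with epochs in \cite{qiu}.

Throughout epoch $e$, every device repeats a \emph{report} containing its total gain on each network in epoch $e-1$. These $k$ numbers suffice, because \eqref{eq:est} is linear in $y_1,\dots,y_k$. The leader repeats the \emph{plan} for epoch $e+1$, which consists of $q$ and the numbers $u_t$. That plan depends only on epochs up to $e-2$, whose reports were sent earlier. If a report or plan is missed, the affected device may act arbitrarily. No forwarding and no prior shared randomness are needed.

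\section{Theoretical analysis of Co-Balance}
We bound the regret of Co-Balance, show that the bound is optimal, and then consider gains that need not be congested. Let
\[
\rho(\ell)=\frac kn\left(\frac{n^{1-\gamma}\,T\,\ell^2}{\gamma\,(n+k)}\right)^{1/3}.
\]
The letter $C$ and the notation $O(\cdot)$ in the theorems and proofs hide only absolute constants.

\noindent\textbf{Regret bound.}
\begin{theorem}\label{thm:upper}
For any $n,k,T\ge2$, any delay $d\in\mathbb Z_{\ge0}$, any $b_0,\gamma\in(0,1]$, and any adaptive adversary with $\gamma$-congested gains, Co-Balance satisfies
\[
\E\Big[\max_jR_j^+\Big]\le C\rho\Big(L+\frac nk\ln(nk)\Big)+C\,\frac{k(n+k)}{\gamma}\Big(d+\frac L{b_0}\Big)L,
\qquad L=\ln(nkT^2).
\]
\end{theorem}

For equal sharing and sufficiently large $T$, the bound is
\[
O\left(\frac kn\Big(\frac{T\ln^2T}{n+k}\Big)^{1/3}\right).
\]
It grows more slowly than \eqref{eq:old} by a factor $T^{1/6}/\ln^{2/3}T$. For any positive probability of hearing and any fixed delay, it eventually falls below the full information rate $\sqrt{T\ln k}$. The proof is in Appendix~\ref{app:upper}.

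\noindent\textbf{Optimality.}
\begin{theorem}\label{thm:lower}
Let $n,k\ge2$, $\gamma\in(0,1]$ and $T\ge(nk/\gamma)^C$. Consider any protocol, even a central controller that observes the whole function $U_i^t$ of every occupied network after each slot. There are a fixed $\gamma$-congested sequence and a device $j$ with
\[
\E[R_j^+]\ge\rho(\ln T)/C .
\]
There are also a fixed $\gamma$-congested sequence and a device $j$ with $\E[R_j]\ge\rho(1)/C$.
\end{theorem}

Hence, once $T$ exceeds a threshold depending on $n,k,\gamma,b_0$ and $d$, the minimax value of $\E[\max_jR_j^+]$ is $\Theta(\rho(\ln T))$ with absolute constants. For the signed regret, the two theorems leave a factor $\ln^{2/3}T$. The proof is in Appendix~\ref{app:lower}.

\noindent\textbf{Arbitrary gains.}
Both congestion and cooperation are needed to go below $\sqrt T$. If gains ignore the load, or if the other devices never move, a device faces an ordinary adversarial bandit, and even full information leaves regret $\Omega(\sqrt T)$.

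Congestion can nevertheless be tested during play. The estimator of Co-Bandit presumes that a client's report determines the gain that an outsider would have had on that network. Accordingly, suppose that a client of $i$ observes $n_i(t)$, $U_i^t(n_i(t))$ and, if $n_i(t)<n$, also $U_i^t(n_i(t)+1)$.

\begin{theorem}\label{thm:safe}
With this feedback, for every protocol $\mathcal A$ and every $\gamma\in(0,1]$ there is one protocol with both of the following properties. Let $\mathcal B$ be the bound of Theorem~\ref{thm:upper}.
\begin{enumerate}
\item On $\gamma$-congested gains, $\E[\max_jR_j^+]\le\mathcal B$.
\item On any fixed sequence of functions $U_i^t$ with values in $[0,1]$, every device has $\E[R_j]\le\mathcal R+\mathcal B+3H+3$. Here $\mathcal R\ge0$ is any bound on the expected regret of each device when $\mathcal A$ is started afresh on any suffix of the sequence.
\end{enumerate}
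\end{theorem}

Thus a guarantee of order $\sqrt T$ is retained together with its leading constant. The proof is in Appendix~\ref{app:safe}.

\section{Other related work}
Cesa-Bianchi et al.\ \cite{cesa} bound the average regret of agents who share bandit feedback over a graph. Bar-On and Mansour \cite{baron} obtain individual regret $\widetilde O(\sqrt{(1+k/m)T})$ for an agent with $m$ neighbors. Their agents copy the distribution of a center, as ours follow a leader. Yi and Vojnovi\'c \cite{yi} improve the dependence on $k$ and prove lower bounds that include $\Omega(\sqrt{dT\ln k})$. Qiu, Zhang and Cesa-Bianchi \cite{qiu} find the minimax rate $\widetilde\Theta(\sqrt{(g^{-1/2}+k/n)T})$ for agents with local losses who gossip with spectral gap $g$. In all of these models, the loss of an arm is unaffected by how many agents play it.

For such load-independent gains, $n$ observations per slot force regret $\Omega(\sqrt{kT/n})$ \cite{seldin}. So \eqref{eq:old}, read as a bound on the true gains, cannot hold for all rewards when $k$ is very large relative to $n$. Our proofs do not use it.

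Regret below $\sqrt T$ is known when all players of a \emph{fixed} game run suitable algorithms \cite{syrgkanis,daskalakis,soleymani}. These results exploit the predictability of payoffs, and their extensions to time-varying games depend on how much the game varies \cite{anagnostides}. Theorem~\ref{thm:upper} places no limit on variation. From this literature we borrow the idea of switching to a safe algorithm, which underlies Theorem~\ref{thm:safe}.

The benefits of correlated play in static games are classical \cite{moulin}, and Ashlagi et al.\ \cite{ashlagi} study them for simple congestion games. Xu et al.\ \cite{xu} consider shareable arms with stochastic rewards. Our margins serve a purpose similar to the increasing learning rates of Lee et al.\ \cite{lee}, which offset the estimation error of arms with small probability. To our knowledge, no earlier work uses correlation to lower the exponent of individual regret against arbitrarily varying gains.

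\section{Conclusion}
When networks slow down under load, cooperating devices can reach weak regret of order $T^{1/3}\ln^{2/3}T$ with lossy and delayed messages, and the exponent $1/3$ is optimal. The result has limits. It requires all devices to follow a leader who knows the parameters, and the constants in our proof are far too large for practical horizons. It concerns weak regret, whose benchmark depends on the other devices' selections. We make no claim about total throughput or convergence to Nash equilibrium.

It remains open to (a) close the logarithmic gap for the signed regret, (b) find the best additive term, and (c) treat devices that see different sets of networks.

\begin{thebibliography}{99}
\bibitem{anagnostides} I.~Anagnostides, I.~Panageas, G.~Farina, and T.~Sandholm. On the convergence of no-regret learning dynamics in time-varying games. arXiv:2301.11241, 2023.
\bibitem{cobandit} A.~M. Appavoo, S.~Gilbert, and K.-L. Tan. Cooperation speeds surfing: Use Co-Bandit! arXiv:1901.07768, 2019.
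\bibitem{ashlagi} I.~Ashlagi, D.~Monderer, and M.~Tennenholtz. On the value of correlation. \emph{Journal of Artificial Intelligence Research}, 33:575--613, 2008.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{baron} Y.~Bar-On and Y.~Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. In \emph{NeurIPS}, 2019.
\bibitem{cesa} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.
\bibitem{daskalakis} C.~Daskalakis, M.~Fishelson, and N.~Golowich. Near-optimal no-regret learning in general games. In \emph{NeurIPS}, 2021.
\bibitem{foster} D.~J. Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: Robustness of fast convergence. In \emph{NeurIPS}, 2016.
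\bibitem{lee} C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.
\bibitem{madow} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20(3):333--354, 1949.
\bibitem{moulin} H.~Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory}, 7:201--221, 1978.
\bibitem{qiu} H.~Qiu, M.~Zhang, and N.~Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
\bibitem{seldin} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.
\bibitem{soleymani} A.~Soleymani and G.~Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
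\bibitem{syrgkanis} V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E. Schapire. Fast convergence of regularized learning in games. In \emph{NeurIPS}, 2015.
\bibitem{wei} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.
\bibitem{weinberger} M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.
\bibitem{xu} R.~Xu, H.~Wang, X.~Zhang, B.~Li, and P.~Cui. Competing for shareable arms in multi-player multi-armed bandits. arXiv:2305.19158, 2023.
\bibitem{yi} J.~Yi and M.~Vojnovi\'c. On regret-optimal cooperative nonstochastic multi-armed bandits. arXiv:2211.17154, 2022.
\end{thebibliography}

\appendices
\section{Proof of the upper bound}\label{app:upper}
We first record three facts. Lemmas~\ref{lem:bal} and~\ref{lem:psi} then quantify the surplus, Lemma~\ref{lem:est} shows that the scores dominate the true regrets, and Lemmas~\ref{lem:margin} and~\ref{lem:drift} bound the growth of $\Phi$.

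Until the final proof, we consider the \emph{ideal run}, in which all reports and plans arrive. We fix one copy of Algorithm~\ref{alg}, number its slots consecutively, and let sums over $t$ range over these slots. We write $\E_t$ for the expectation given all earlier play and the functions $U_i^t$. The number $u_t$ influences nothing in the play before slot $t$, so it is uniform under $\E_t$.

\medskip
\noindent\textbf{Fact 1.}
\emph{We have $U_i^t(m)\le f(m)$, $n^{-\gamma}\le\sigma\le2n^{-\gamma}$ and $f(n-1)\le2\sigma$. Moreover,}
\[
s_0\le\frac1{4n},\qquad z\le\frac98,\qquad \lambda_i\le\xi\le\frac c{n+k},\qquad \eta\Big(\frac1n+6Hz\Big)\le8\xi .
\]
The bounds on $\sigma$ follow from $(1-1/l)^\gamma\le1-\gamma/l\le e^{-\gamma/l}$ and $\sum_{l=2}^n1/l\ge\ln(n/2)$. Next, $s_0\le\Gamma_0/\Gamma=k/(n+k)^2\le1/(4n)$. For the last inequality, use $\eta/n\le\epsilon\le\xi$ and $\eta Hz\le c\Gamma_0z\le\frac98\xi$. The rest is immediate from the definitions.

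\medskip
\noindent\textbf{Fact 2.}
\emph{The vector $q$ is a probability distribution, and:}
\begin{enumerate}
\item[(a)] $\sum_{i\ne*}w_i\le2\xi z$, \ $1-q_*\le2z$, \ and $q_i\ge p_i/2$ for all $i$;
\item[(b)] $\beta_i\le(1-q_i)\alpha(q_i)$ for all $i$;
\item[(c)] $Kw_i\le q_i$, \ $\xi q_i\le2w_i$ \ and $\lambda_i/n\le w_i$ for $i\ne*$;
\item[(d)] $10\lambda_i(1+1/(nq_i))\le1$ for all $i$.
\end{enumerate}
The first claim in (a) holds because $s\le z$. By Fact~1, $2K\xi z\le\min\{z,1/(2k)\}$. Thus $1-q_*\le s+z$, and $q_*\ge p_*-1/(2k)\ge p_*/2$. For $i\ne*$, use $\beta_i\le1/2$.

Summing (a) over the other networks gives $1-q_i\ge(1-p_i)/2$. Hence $\alpha(q_i)\ge\alpha(p_i)/2$, and (b) follows. For (c), note that $q_i\le2(p_i+z/k)$ since $K\xi\le1$, and that $\lambda(s)\le n\xi z/k$. For (d), we have $\lambda_i\le c$. Also $\lambda_i/(nq_i)\le1/K$ for $i\ne*$ by (c), while $\lambda_*/(nq_*)\le(c/k)(2k/n)\le c$.

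\medskip
\noindent\textbf{Fact 3.}
\emph{Let $p$ be the maximizer for $Z$ in \eqref{eq:phi}. If $\eta p_iX_i\le1/2$ for all $i$, then}
\[
\Phi(Z+X)-\Phi(Z)\le\sum_ip_iX_i+\eta\sum_i(p_iX_i)^2 .
\]
This is the standard estimate for the log-barrier. By optimality, $Z_i+1/(\eta p_i)$ does not depend on $i$. So, for any positive probability vector $(\tau_ip_i)_i$, the objective at $Z+X$ exceeds $\Phi(Z)$ by
\[
\sum_ip_iX_i+\frac1\eta\sum_i\big[(\tau_i-1)(\eta p_iX_i-1)+\ln\tau_i\big].
\]
With $x=\eta p_iX_i$, the bracket is maximized at $\tau_i=1/(1-x)$. Its value there is $-x-\ln(1-x)$, which is at most $x^2$ for $x\le1/2$.

\medskip
\begin{lemma}\label{lem:bal}
In every slot, for all $i$ and $j$, we have $n_i\in\{\lfloor nq_i\rfloor,\lfloor nq_i\rfloor+1\}$, $\E_tn_i=nq_i$, and
\[
\E_t\big[g_{i,j}\,\I\{i_j=i\}\big]=\E_ty_i,\qquad
\E_t\big[g_{i,j}\,\I\{i_j\ne i\}\big]\le(1-\alpha(q_i))(1-q_i)\,\E_t\hat a_i .
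\]
\end{lemma}
\begin{IEEEproof}
Write $U=U_i^t$ and $nq_i=m+\theta$, with $m\in\{0,\dots,n-1\}$ and $\theta\in[0,1)$. An arc of length $q_i$ contains $m$ or $m+1$ of the $n$ equally spaced points. The mean number is $nq_i$, so the second case has probability $\theta$. Rotating $u_t$ by $1/n$ preserves the loads and permutes the devices cyclically. Hence, given the loads, $j$ is on $i$ with probability $n_i/n$. This proves the equality.

Let $a=\E_t[g_{i,j}\mid i_j=i]=\E_t\hat a_i$ and $a'=\E_t[g_{i,j}\mid i_j\ne i]$. By Bayes' rule,
\begin{align*}
a&=\pi U(m)+(1-\pi)U(m+1), & \pi&=\frac{(1-\theta)m}{m+\theta},\\
a'&=(1-\pi')U(m+1)+\pi'U(m+2), & \pi'&=\frac{\theta(n-m-1)}{n-m-\theta}.
\end{align*}
The undefined values $U(0)$ and $U(n+1)$ occur only with coefficient zero. By \eqref{eq:cong},
\[
a-U(m+1)\ge\frac{\gamma\pi}{m+1}U(m)\ge\frac{\gamma\pi}{m+1}\,a,\qquad
a'\le\Big(1-\frac{\gamma\pi'}{m+2}\Big)U(m+1).
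\]
Therefore $a'\le(1-\gamma\omega)a$, where $\omega=\max\{\frac{\pi}{m+1},\frac{\pi'}{m+2}\}$. There are three cases.
\begin{itemize}
\item If $m=0$, then $\pi'\ge(n-1)q_i$, so $\omega\ge nq_i/4$.
\item If $m=n-1$, then $\pi\ge(n-1)(1-q_i)$, so $\omega\ge(1-q_i)/2$.
\item Otherwise $\pi\ge(1-\theta)/2$, $\pi'\ge\theta/2$ and $m+2\le n$, so $\omega\ge1/(4n)$.
\end{itemize}
In each case $\gamma\omega\ge\alpha(q_i)$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:psi}
The weighted surplus $\Psi=\sum_ip_i\beta_i$ satisfies $\Psi\ge\frac s{128}\min\{\Gamma s,\Gamma_0\}$.
\end{lemma}
\begin{IEEEproof}
For $i\ne*$ we have $p_i\le1/2$, so $\beta_i\ge\frac\gamma{32}\min\{np_i,1/n\}$. The networks $i\ne*$ with $p_i\ge s/(2k)$ have total weight at least $s/2$. Thus
\[
\sum_{i\ne*}p_i\beta_i\ge\frac{\gamma s}{128}\min\Big\{\frac{ns}k,\frac1n\Big\}.
\]
If $s>1/2$, the minimum is at least $1/(n+k)$, which suffices. If $s\le1/2$, then also $p_*\beta_*\ge\frac{\gamma s}{32}\min\{s,1/n\}$. Adding the two bounds gives $\Psi\ge\frac{\gamma s}{128}\min\{(1+n/k)s,\,1/n\}$.
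\end{IEEEproof}

\medskip
For the remaining lemmas, put $v_i=(1-q_i)\hat a_i$. Fact~2(b),(d) and Lemma~\ref{lem:bal} give
\begin{equation}\label{eq:form}
\hat r_i=c_1v_i-c_2y_{-i}\ \text{ with } c_1\in[0,2],\ c_2\in[0,1],
\qquad v_i\le\hat a_i\le1+\frac1{nq_i},\qquad \sum_ly_l\le1 .
\end{equation}

\begin{lemma}\label{lem:est}
Let $Z$ be the score vector after the last epoch of the copy has been added. Then
\[
\E\Big[\max_{i,j}\Big(\sum_tr_{i,j}(t)-Z_i\Big)^+\Big]\le2+\frac{\ln(1+nk)}\epsilon .
\]
\end{lemma}
\begin{IEEEproof}
Fix $i,j$ and let $D_t=r_{i,j}(t)-\hat r_i(t)$. Write $r_{i,j}=G-G'$, where $G=g_{i,j}\I\{i_j\ne i\}$ and $G'=g_{i_j,j}\I\{i_j\ne i\}$ lie in $[0,1]$. Lemma~\ref{lem:bal} gives $\E_tG\le(1-\alpha(q_i))\E_tv_i$ and $\E_tG'=\E_ty_{-i}$. With Fact~2(b), this yields $\E_tD_t\le-\E_to_i$.

By \eqref{eq:form}, $D_t=(G+c_2y_{-i})-(G'+c_1v_i)\le2$, and
\[
D_t^2\le(G+y_{-i})^2+(G'+2v_i)^2\le2G+2y_{-i}+2G'+8\Big(1+\frac1{nq_i}\Big)v_i .
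\]
Hence $\E_tD_t^2\le\E_to_i/\lambda_i$. Since $e^x\le1+x+x^2$ for $x\le1$,
\begin{equation}\label{eq:mgf}
\E_te^{\lambda D_t}\le1\qquad\text{for } 0\le\lambda\le\lambda_i .
\end{equation}

First consider the slots in which $i$ is the top network, and let $F_{i,j}$ be the sum of $D_t$ over them. By \eqref{eq:mgf}, $\E e^{\epsilon F_{i,j}}\le1$. Jensen's inequality gives $\E\max_{i,j}F_{i,j}^+\le\epsilon^{-1}\ln(1+nk)$.

Let $F'_{i,j}$ be the sum of $D_t$ over the other slots. Let $A^t$ be the margin of $i$ in force in slot $t$, with $A^0=0$. It is nondecreasing and is determined before the slot. Put $\zeta_t=LD_t/A^t$ when $i\ne*$, and $\zeta_t=0$ otherwise. The while loop ensures $L/A^t\le\lambda_i$ when $i\ne*$, so $\E_te^{\zeta_t}\le1$.

By Markov's inequality and a union bound, with probability at least $1-nkTe^{-L}=1-1/T$ we have $\sum_{t\ge t_0}\zeta_t\le L$ for all $i$, $j$ and $t_0$. On this event,
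\[
F'_{i,j}=\frac1L\sum_tA^t\zeta_t=\frac1L\sum_{t_0}(A^{t_0}-A^{t_0-1})\sum_{t\ge t_0}\zeta_t\le A_i ,
\]
where $A_i$ is the final margin. Outside it, $F'_{i,j}\le2T$. So $\E\max_{i,j}(F'_{i,j}-A_i)^+\le2$. The lemma follows, because $\sum_tr_{i,j}(t)-Z_i=F_{i,j}+F'_{i,j}-A_i$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:margin}
In every run, the steps of the while loop increase $\Phi$ by a total of $O\big(\frac{kL}{n\Gamma s_0}+\frac{kL^2}{\Gamma_0}\big)$.
\end{lemma}
\begin{IEEEproof}
Call $h$ the level of a step. At the first step of level $h$, no margin exceeds $h$, so all $k-1$ networks other than the top one are raised. A network is raised at most once at each level. Hence each level is used at most twice. As levels are less than $L/\lambda(0)$, the loop terminates.

By Fact~3, a step increases $\Phi$ by at most $s+\eta s^2\le2s$. The function $\lambda$ is increasing, so at a step of level $h$ we have $s\le\nu(h)$, where $\nu(h)$ is the length of the interval $\{s'\in[0,1]:L/\lambda(s')>h\}$. The total increase is therefore at most
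\[
4\sum_{h\ge0}\nu(h)\le4+4\int_0^\infty\nu(h)\,dh=4+4L\int_0^1\frac{ds}{\lambda(s)} .
\]
The last integral satisfies
\[
c\int_0^1\frac{ds}{\lambda(s)}\le\int_{s_0}^{1+s_0}\Big(\frac k{nz}+1\Big)\Big(\frac1{\Gamma z}+\frac1{\Gamma_0}\Big)dz
\le\frac k{n\Gamma s_0}+\Big(\frac k{n\Gamma_0}+\frac1\Gamma\Big)\ln\frac2{s_0}+\frac1{\Gamma_0}.
\]
Finally, $\Gamma_0\le\Gamma\le n$ and $s_0\ge\min\{(n^2T)^{-1/3},(n+k)^{-2}\}$, so $\ln(2/s_0)=O(L)$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:drift}
Let $S$ be the total change in $\Phi$ caused by the updates at the ends of epochs. Then $\E S^+\le\sigma\Gamma s_0^2T+6H$.
\end{lemma}
\begin{IEEEproof}
Fix an epoch of $H'\le H$ slots, and condition on the play before it. Then $p$, $q$, $\xi$ and $z$ are fixed. Until the last paragraph, sums over $t$ range over this epoch. Define
\[
V_t=\sum_{i\ne*}w_i\hat a_i(t),\qquad x_t=y_{-*}(t)+z\,y_*(t).
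\]
By Fact~2(a),(c), in each slot
\begin{equation}\label{eq:x}
p_iv_i\le2(1-q_i)y_i,\qquad
\sum_ip_iy_{-i}=\sum_i(1-p_i)y_i\le x_t,\qquad
\xi x_t\le2V_t+\xi z\hat a_* .
\end{equation}

\emph{First-order term.} Let $w=\sum_{i\ne*}w_i\le2\xi z$. By \eqref{eq:q} and \eqref{eq:est},
\begin{equation}\label{eq:first}
\sum_ip_i(\hat r_i-o_i)=\sum_i\big((1-\beta_i)p_i-q_i\big)\hat a_i=-KV_t+(Kw-\Psi)\hat a_* .
\end{equation}

\emph{Bias.} We bound the terms $10\lambda_i(1+\frac1{nq_i})p_iv_i$ using Fact~2 and \eqref{eq:x}. For $i\ne*$, the term is at most $20(\lambda_iq_i+\lambda_i/n)\hat a_i\le60w_i\hat a_i$. For $i=*$, it is at most $10\xi(1+2/n)(1-q_*)\hat a_*\le40\xi z\hat a_*$. The terms $10\lambda_ip_iy_{-i}$ add up to at most $10\xi x_t$. Hence
\begin{equation}\label{eq:bias}
\sum_ip_io_i\le80V_t+50\xi z\hat a_* .
\end{equation}

\emph{Second-order term.} By \eqref{eq:form}, \eqref{eq:x} and $1-q_*\le2z$,
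\[
\sum_ip_i|\hat r_i|\le4y_{-*}+8zy_*+x_t\le9x_t .
\]
Since $x_t\le9/8$ and $\eta H\le c$, Fact~3 applies to $X=\sum_t\hat r(t)$. Its second-order term is at most $Q=81\eta(\sum_tx_t)^2$. Lemma~\ref{lem:bal} gives $x_t\le3z+1/n$ and $\E_tx_t\le3z$. Expanding the square, and then using Fact~1 and \eqref{eq:x}, we get
\begin{align}
\E Q&=81\eta\,\E\sum_tx_t\Big(x_t+2\sum_{t'>t}\E_{t'}x_{t'}\Big)
\le81\eta\Big(\frac1n+6Hz\Big)\E\sum_tx_t\nonumber\\
&\le648\,\E\sum_t\big(2V_t+\xi z\hat a_*(t)\big).\label{eq:second}
\end{align}

\emph{Combining the terms.} By Fact~3 and \eqref{eq:first}, the epoch changes $\Phi$ by at most $W-W'$, where
\[
W=Q+\sum_t\Big(Kw\,\hat a_*(t)+\sum_ip_io_i(t)\Big),\qquad W'=\sum_t\big(KV_t+\Psi\hat a_*(t)\big).
\]
By \eqref{eq:bias} and \eqref{eq:second}, $\E W\le\E\sum_t(1376V_t+6698\,\xi z\hat a_*(t))$. Since $K=3000$,
\[
\E W-\tfrac12\E W'\le\big(7000\,\xi z-\tfrac12\Psi\big)\,\E\sum_t\hat a_*(t).
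\]
We consider two cases.

\noindent\textbf{Case 1:} $s\ge s_0$. Then $z\le2s$, and Lemma~\ref{lem:psi} gives $\xi z\le4cs\min\{\Gamma s,\Gamma_0\}\le512c\Psi$. As $7000\cdot512c<1/2$, the right-hand side is at most zero.

\noindent\textbf{Case 2:} $s<s_0$. Then $z\le2s_0$, so $\xi z\le4c\Gamma s_0^2$ and $1-q_*\le4s_0\le1/n$. The top network therefore always has at least $n-1$ clients, and $\E_t\hat a_*\le f(n-1)\le2\sigma$.

In both cases,
\begin{equation}\label{eq:drift}
\E W-\tfrac12\E W'\le\tfrac1{100}\,\sigma\Gamma s_0^2H' .
\end{equation}

\emph{Passing to the positive part.} We claim that $W,W'\in[0,2H]$. Fact~2(c) gives $KV_t\le1$. Also $\hat a_*\le1+2/(np_*)\le1+k$, so $\xi z\hat a_*\le2c$. Next, $\Psi\le\max_i\beta_i\le\frac1{16}\min\{np_*,1\}$, so $\Psi\hat a_*\le1$. Together with \eqref{eq:bias} and $Q\le81(9/8)^2cH$, these prove the claim.

Let $\kappa=1/(6H)$. As $(W-W')^2\le2H(W+W')$, inequality \eqref{eq:drift} gives
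\[
\E e^{\kappa(W-W')}\le1+\kappa\,\E(W-W')+\tfrac\kappa3\E(W+W')
=1+\tfrac{4\kappa}3\big(\E W-\tfrac12\E W'\big)\le e^{\kappa\sigma\Gamma s_0^2H'} .
\]
Iterating over the epochs, $\E e^{\kappa S}\le e^{\kappa\sigma\Gamma s_0^2T}$. By Jensen's inequality, $\E S^+\le\kappa^{-1}\ln(1+\E e^{\kappa S})\le\sigma\Gamma s_0^2T+6H$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Consider one copy in the ideal run. By \eqref{eq:form}, all its final scores are at least $-T$. Evaluate \eqref{eq:phi} at the distribution that puts mass $1-1/T$ on network $i$ and spreads the remaining mass uniformly over all networks. This gives $\Phi(Z)\ge(1-1/T)Z_i-1-\frac k\eta\ln T$, so
\[
\max_iZ_i^+\le2\Big(\Phi(Z)^++1+\frac k\eta\ln T\Big),\qquad
\frac k\eta\ln T\le\frac{kL}{cn\Gamma s_0}+\frac{kHL}{c\Gamma_0}.
\]
Since $\Phi(0)=0$, Lemmas~\ref{lem:margin} and~\ref{lem:drift} bound $\E\Phi(Z)^+$. Adding the bound of Lemma~\ref{lem:est} and using $L\le H$, we obtain
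\[
\E\Big[\max_{i,j}\Big(\sum_tr_{i,j}(t)\Big)^+\Big]
=O\Big(\frac\Lambda{\Gamma s_0}+\sigma\Gamma s_0^2T+\frac{kHL}{\Gamma_0}\Big)
=O\Big(\Big(\frac{\sigma T\Lambda^2}\Gamma\Big)^{1/3}+\frac{kHL}{\Gamma_0}\Big).
\]
The second step uses the definition of $s_0$ and $\Lambda\le kL$. By Fact~1, the first term is $O(\rho(n\Lambda/k))$, and $n\Lambda/k=L+\frac nk\ln(nk)$.

Regret is subadditive over a partition of the slots. The regret of the ideal run is thus at most the sum over the three copies, plus $H$ for epoch $0$.

It remains to account for lost messages. A report or plan misses a given recipient with probability at most $(1-b_0)^{H-d}\le e^{-L}$. At most $2nT$ deliveries are needed, so all of them succeed with probability at least $1-1/T$. In that event the real and ideal runs coincide. Otherwise the regret is at most $T$, which adds at most $1$ to the expectation.
\end{IEEEproof}

\section{Proof of the lower bound}\label{app:lower}
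We use a change of measure as in \cite{auer}. The instance is one in which a fully loaded network is almost exactly as good as an empty one. Two points need extra care: the devices may lower their regret by moving, and regret may be negative.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\ln T$ for the first claim and $\ell=1$ for the second. Put
\[
\mu=\frac\sigma2,\qquad
\delta=\Big(\frac{\Gamma k\ell}{n\mu T}\Big)^{1/3},\qquad
r=\frac{k\ell}{1024\,n\delta},\qquad
G=\mu\delta T=\frac{1024\,\Gamma r}\delta .
\]
By Fact~1, $r=\Theta(\rho(\ell))$. Up to factors $(nk/\gamma)^{O(1)}$, the numbers $\delta$, $r$ and $G$ equal $(\ell/T)^{1/3}$, $(T\ell^2)^{1/3}$ and $(T^2\ell)^{1/3}$. So, for a large enough $C$, the condition $T\ge(nk/\gamma)^C$ implies
\begin{equation}\label{eq:large}
\delta\le\frac\gamma2,\qquad \frac{n^2r}{2\mu\gamma}\le\frac G{32},\qquad \frac G8\,T^{-1/16}\ge r+2\sqrt T .
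\end{equation}

\emph{Instances.} Let $U_1^t=f/2$, and let $U_i^t=B_i^tf$ for $i\ge2$, where the $B_i^t$ are independent Bernoulli variables. All these sequences are $\gamma$-congested. Under $\Pb_0$, every mean is $\mu(1-\delta)$. Under $\Pb_i$, for $i\ge2$, the mean of network $i$ is changed to $\mu(1+\delta)\le3/4$.

Let $\bar R_l=\frac1n\sum_j\sum_tr_{l,j}(t)$, so that $\frac1n\sum_jR_j\ge\max_l\bar R_l$. It suffices to find one of these laws under which $(\max_l\bar R_l)^+$, respectively $\max_l\bar R_l$, has mean at least $r$. Averaging then yields a fixed sequence and a device. We may thus assume $\E_0\bar R_1\le r$.

\emph{Network 1 is rarely left.} Let $m_t=n-n_1(t)$ and $N=\sum_tm_t$. Let $M$ be the number of slots with $m_t\ge2$, and $N_i$ the number of slots in which network $i$ is occupied.

Under $\Pb_0$, a device outside network 1 has mean gain at most $\mu(1-\delta)$. On network 1 it would gain at least $\mu$, and at least $f(n-1)/2\ge\mu(1+\gamma/n)$ if $m_t\ge2$. Hence
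\[
r\ge\E_0\bar R_1\ge\frac{\mu\delta}n\,\E_0N+\frac{2\mu\gamma}{n^2}\,\E_0M .
\]
Since $\sum_{i\ge2}N_i\le N$, some $i\ge2$ has $\E_0N_i\le2nr/(k\mu\delta)$. Fix this $i$, and define
\[
Y=\frac{2\mu\gamma}nN+3\mu\gamma N_i+M,\qquad \mathcal E=\{Y\le G/2\}.
\]
By \eqref{eq:large}, $\E_0Y\le6\Gamma r/\delta+G/32\le G/16$. Thus $\Pb_0(\mathcal E)\ge7/8$.

\emph{Regret under $\Pb_i$.} Let $S_l$ be obtained from $\bar R_l$ by replacing every Bernoulli variable with its mean under $\Pb_i$, keeping the selections. The selections in a slot are independent of that slot's variables. So $\bar R_l-S_l$ is a sum of martingale differences of variance at most $1$, and $\E_i|\bar R_l-S_l|\le\sqrt T$. A slot contributes to $S_i$ as follows.
\begin{itemize}
\item If $m_t=0$, it contributes $\mu\delta$.
\item If $m_t=1$ and $i$ is empty, it contributes at least $\mu\delta-2\mu\gamma/n$. Indeed, every device has mean gain at most $f(n-1)/2\le\mu(1+2\gamma/n)$.
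\item If $m_t=1$ and $i$ is occupied, its client has regret zero against $i$. Every other device has mean regret at least $\mu(1-\gamma/2)-\mu(1+\gamma)$. So the slot contributes at least $-\frac32\mu\gamma\ge\mu\delta-3\mu\gamma$.
\item If $m_t\ge2$, it contributes at least $-3/4\ge\mu\delta-1$.
\end{itemize}
Hence $S_i\ge G-Y$, which is at least $G/2$ on $\mathcal E$. Also $S_1\ge-G$ always, because a device outside network 1 has mean gain at most $\mu(1+\delta)$.

\emph{Change of measure.} The event $\mathcal E$ is determined by the selections. By the chain rule, the Kullback--Leibler divergence $\Delta$ of the controller's history under $\Pb_0$ relative to that under $\Pb_i$ is $\E_0N_i$ times the divergence of the two Bernoulli laws. Using $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$,
\[
\Delta\le16\mu\delta^2\,\E_0N_i\le\frac{32\,nr\delta}k=\frac\ell{32}.
\]

If $\ell=\ln T$, the data processing inequality gives $\Delta\ge\frac78\ln(1/\Pb_i(\mathcal E))-\ln2$. So $\Pb_i(\mathcal E)\ge\frac14T^{-1/16}$, and by \eqref{eq:large},
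\[
\E_i\bar R_i^+\ge\frac G2\,\Pb_i(\mathcal E)-\sqrt T\ge r .
\]
If $\ell=1$, Pinsker's inequality gives $\Pb_i(\mathcal E)\ge\frac78-\frac18=\frac34$. By \eqref{eq:large} again,
\[
\E_i\max\{\bar R_1,\bar R_i\}\ge\frac34\cdot\frac G2-\frac14G-2\sqrt T\ge r .
\]
This proves both claims.
\end{IEEEproof}

\section{Proof of the guarantee for arbitrary gains}\label{app:safe}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:safe}]
For a network $i$ and a slot $t$, let $\varphi(l)=U_i^t(l)/f(l)$ for $1\le l\le n$, and put $\varphi(0)=1$ and $\varphi(n+1)=0$. Call a load $l\in\{0,\dots,n\}$ \emph{sound} if $1\ge\varphi(l)\ge\varphi(l+1)$. Load $0$ is always sound, and a client can check whether the load of its own network is sound.

The devices run Co-Balance. A client that sees an unsound load in epoch $e$ adds an alarm to its report in epoch $e+1$. The leader announces the first alarm in epoch $e+2$, and all devices switch to $\mathcal A$ at the start of epoch $e+3$. On $\gamma$-congested gains every load is sound, so the first property is Theorem~\ref{thm:upper}.

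For the second property, consider the run in which all reports, plans and announcements arrive. Let $\tau$ be the first slot with an unsound load, or $T+1$ if there is none. We construct an adaptive $\gamma$-congested adversary whose gains agree with the true ones before $\tau$.

In a slot $t\le\tau$, this adversary computes the current $q$ from the earlier selections and gains; in epoch $0$, $q$ is the point mass on network 1. The load of network $i$ will be $m=\lfloor nq_i\rfloor$ or $m+1$. Let $J$ be the union of the sets $\{l,l+1\}$ over the sound loads $l\in\{m,m+1\}$. The set $J$ is an interval, possibly empty, on which $\varphi$ is nonincreasing with values in $[0,1]$. Extend this restriction to a nonincreasing function $\widetilde\varphi$ with values in $[0,1]$. The adversary plays $\widetilde\varphi f$ on network $i$, which satisfies \eqref{eq:cong}. It recognizes $\tau$ from the selections, and plays zero gains afterwards.

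With the same numbers $u_t$, the two runs make the same selections up to slot $\tau$. Before $\tau$ all loads are sound, so all gains $g_{i,j}(t)$ coincide, including those of unselected networks. The regret over the slots before $\tau$ therefore exceeds the total regret against the constructed adversary by at most $1$. By Appendix~\ref{app:upper}, its expectation is at most $\mathcal B+1$.

The slots from $\tau$ until the switch add at most $3H$. Given the time of the switch, $\mathcal A$ runs afresh on a fixed suffix and adds at most $\mathcal R$ in expectation. Finally, a required message is lost with probability at most $1/T$, which changes the expected regret by at most $2$.
\end{IEEEproof}

\end{document}
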